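# A Power Saving over Enumeration for Size-Bounded Community Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search asks for a connected subgraph that contains a query vertex $q$, has between $\ell$ and $h$ vertices, and has the largest possible minimum degree. Its exact algorithms explore the connected sets that contain $q$ and have at most $h$ vertices. Let $F$ be the number of such sets in the given $n$-vertex graph. We ask whether an exact algorithm can save a fixed power of $F$ on every graph and every query, and we show that it can. For an absolute constant $\varepsilon>0$, our randomized algorithm always returns an optimal community and runs in expected time $F^{1-\varepsilon}n^{O(1)}$. In particular, it takes expected time $(e\Delta)^{(1-\varepsilon)h}n^{O(1)}$ on graphs of maximum degree $\Delta$. We also give a deterministic algorithm with running time $2^{O(h)}F^{0.95}n^{O(1)}$. The results are theoretical: $\varepsilon$ is tiny, the polynomial factors have large degree, and the space may be exponential.

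## 1 INTRODUCTION

Community search looks for a cohesive subgraph around a given vertex. Applications such as forming a team limit the number of members from both sides. Yao and Chang [17] therefore introduced the *size-bounded community search* (SCS) problem, which maximizes the minimum degree over connected subgraphs that contain $q$ and whose size lies in $[\ell,h]$. They proved it NP-hard and gave two exact algorithms, both of which grow a connected set from $q$.

Call a connected vertex set containing $q$ a *rooted set*, and let $F$ be the number of rooted sets with at most $h$ vertices. This is the size of the search space. The baseline of [17] enumerates the search space after some preprocessing. Their algorithm SC-BRB prunes it and is much faster in experiments, but the only worst-case bound given for it is that of the baseline.

Can an exact algorithm be guaranteed to skip almost all of its search space, whatever shape that space has? We answer this question affirmatively.

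**Theorem 1.1.** *There is an absolute constant $\varepsilon>0$ such that, for every graph and every query, SCS can be solved*

1. *without error in expected time $F^{1-\varepsilon}n^{O(1)}$, and*
2. *deterministically in time $2^{O(h)}F^{0.95}n^{O(1)}$.*

*Neither algorithm is given $F$.*

Every upper bound on $F$ is thus improved by a power. We always have $F\le 2^n$, and $F\le h(e\Delta)^h$ for maximum degree $\Delta\ge1$ (see [12]).

**Corollary 1.2.** *SCS can be solved without error in expected time $\min\{2^n,(e\Delta)^h\}^{1-\varepsilon}\,n^{O(1)}$.*

The difficulty is to compete with $F$ itself. Standard speedups split the search space into independent parts or sample from it uniformly, and rooted sets offer no direct way to do either. Handling connectivity at an extra cost of $2^{O(h)}$ does not suffice, since that factor can exceed $F$.

**Contributions.** Our algorithm combines three techniques.

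- A splitting technique reduces the search to triangle detection. It suffices when the community size is small compared with $\log F$.
- A domination technique replaces connectivity by linear inequalities. It handles the remaining cases with large minimum degree.
- A sampling technique handles bounded minimum degree. It rests on a counting lemma showing that a suitable family of partial solutions with few leaves is exponentially rare in the search space.

**Related Works.** Sozio and Gionis [16] introduced the case $\ell=1$ and gave heuristics. Komusiewicz and Sorge [12] solve general connected fixed-cardinality problems by enumeration, in time $(e(\Delta-1))^{h}n^{O(1)}$. For small $h$, one can beat $n^h$ by applying the matrix multiplication method of Nešetřil and Poljak [15] to every pattern graph.

Several results beat $2^n$. Kozma and Tan [13] find vertex sets with interval degree constraints in time $O(1.9999977^n)$. They do not enforce connectivity, but this covers $\ell=1$, where one may keep only the component of $q$. Gaspers [9] finds a maximum-weight connected set of given size in time $O(1.6444^n)$, without degree constraints. Recent algorithms subexponential in $n$ solve Steiner tree and other connectivity problems [10, 14], and count connected sets under bounded local conditions [7]. Where they apply, they beat the first bound of Corollary 1.2. Bounds in $n$ do not give Theorem 1.1, because $\log F$ can be far smaller than $n$. To our knowledge, no bound of the form $F^{1-\varepsilon}n^{O(1)}$ was known for SCS.

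Our proofs borrow several ideas. We use Bentley's divide-and-conquer for dominance [5] and the clusters of top trees [3]. The reduction from linear inequalities to dominance follows Impagliazzo et al. [11] and Kozma and Tan [13]. Finding a solution with a few vertices missing and then repairing it is the idea of monotone local search, due to Fomin et al. [8].

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. We write $d_S(v)$ for the number of neighbors of $v$ in $S$, and $N[S]$ for $S$ together with its neighbors. Logarithms have base 2, and $O^*(\cdot)$ hides a polynomial in $n$ of absolute degree.

**Problem Definition (Size-Bounded Community Search [17]).** Given $G$, $q$ and $[\ell,h]$, find a rooted set $S$ with $\ell\le|S|\le h$ that maximizes $\min_{v\in S}d_S(v)$, or report that no rooted set has such a size.

For $s\in[\ell,h]$ and $k<s$, a *target* is a rooted set with exactly $s$ vertices and minimum degree at least $k$. It suffices to search for a target for each pair $(s,k)$. When $k\le1$, any rooted set of size $s$ is a target.

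We therefore fix $s>k\ge2$. Every target lies in the $k$-core, the maximal subgraph of minimum degree at least $k$. We replace $G$ by the component of $q$ in the $k$-core, and assume that this component exists and has at least $s$ vertices. Define

$$\mathcal F=\{\text{rooted sets with at most } s \text{ vertices}\},\qquad L=\lceil\log|\mathcal F|\rceil .$$

Then $1\le L\le n$ and $2^L\le 2F$. We use four known results.

- **(K1)** [2] A triangle in a graph with $m$ edges can be found deterministically in time $O(m^{1.41})$.
- **(K2)** [6; see also 13, Lemma 2] For every $c$ there is $\delta>0$ with the following property. Given two lists of $M$ vectors of dimension at most $c\log M$, one can find $x$ in the first and $y$ in the second with $x\ge y$ coordinatewise, or report that none exist, without error in expected time $O(M^{2-\delta})$.
- **(K3)** [4] A connected graph on at least two vertices, $b$ of which have degree other than 2, has a spanning tree with at least $(b-2)/4+2$ leaves.
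- **(K4)** [1] A graph with $s$ vertices and minimum degree at least $k$ has a dominating set of size at most $s(1+\ln(k+1))/(k+1)$.

A *branch vertex* is $q$ or a vertex of degree at least 3 in $G$. Every other vertex has degree exactly 2.

**Lemma 2.1.** *Every $P\in\mathcal F$ contains at most $12L$ branch vertices.*

*Proof.* Let $P$ contain $b$ vertices of degree at least 3 in $G$, and put $b'=\lfloor b/3\rfloor$. We may assume $b'\ge2$. Grow a rooted subset of $P$ until it contains $b'$ of these vertices. It has size at most $s-2b'$. Adding at most two neighbors for each of the $b'$ vertices gives a set in $\mathcal F$ within which they all have degree at least 3.

By (K3), this set has a spanning tree with at least $b'/4+1/2$ leaves other than $q$. Deleting any subset of these leaves gives a member of $\mathcal F$. Hence $b'\le4L-2$ and $b+1\le12L$. □

## 3 A BASELINE APPROACH

We first fix a way to enumerate $\mathcal F$. Algorithm 1 puts the vertices of a rooted set $S$ in a canonical order.

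```
Algorithm 1: Scan(S)
1  Mark q and push it onto an empty stack;
2  while fewer than |S| vertices have been accepted do
3      Pop a vertex v;
4      if v ∈ S then
5          Accept v;
6          Mark and push the unmarked neighbors of v, in a fixed order of V;
```

The vertices pushed at Line 6 are the *children* of $v$, whether or not they lie in $S$. The parent relation is a spanning tree of $S$. A *leaf* of $S$ is a vertex of $S$ with no child in $S$. A *prefix* of $S$ consists of its first $i$ accepted vertices, for some $i\ge1$. Let $\Phi(S)$ be the set of vertices left on the stack at the end.

**Example 3.1.** Let $G$ have the edges $qa,qb,ab,ac,bd,cd$, and let earlier letters be popped first. For $S=V$, the order is $q,a,c,d,b$, and the leaves are $d$ and $b$. The prefix $P=\{q,a\}$ has $\Phi(P)=\{b,c\}$. □

If $P$ is a prefix of $S$, then Scan($P$) is an initial part of Scan($S$). The following properties come directly from the algorithm.

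- **(S1)** The rooted sets of size $|P|+1$ with prefix $P$ are the sets $P\cup\{v\}$ with $v\in\Phi(P)$.
- **(S2)** If $P$ is a prefix of $S$, then $S\cap N[P]\subseteq P\cup\Phi(P)$.
- **(S3)** A non-leaf is immediately followed in the order by one of its children. So the leaves of a prefix of $S$ are its last vertex and the earlier leaves of $S$. Extending a prefix by one vertex increases its number of leaves by 0 or 1.
- **(S4)** If $X$ is a set of leaves of $S$ and $q\notin X$, then $S\setminus X$ is rooted and keeps the order it had in $S$. Indeed, accepting a vertex of $X$ marks no vertex of $S$.

By (S1), the members of $\mathcal F$ with a given prefix can be listed in polynomial time each. The same holds for any subfamily that is closed under prefixes and has a polynomial-time membership test. The baseline lists all of $\mathcal F$ in time $O^*(2^L)$.

**Limitations of the Baseline Approach.** The baseline tests combinations of independent parts of a community one at a time. It also gains nothing from meeting a set that is only a few vertices short of a target. Sections 4.1 and 4.2 address the first limitation, and Section 4.3 the second.

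## 4 A SPLIT-AND-SAMPLE APPROACH

### 4.1 Splitting Techniques

We begin by testing combinations from three lists in subcubic time.

**Lemma 4.1.** *Let $X,Y$ be lists of at most $M$ integer vectors of dimension $g\le n$. The relation $\{(x,y):x\ge y\}$ is a union of products $X'\times Y'$ such that each vector belongs to at most $\mu=2^{O(g)}M^{0.001}$ of them. The products can be computed in time $O^*(\mu M)$.*

*Proof.* If a list is empty, output nothing. If $g=0$, output $X\times Y$. Otherwise sort all vectors by their last coordinate, placing those of $Y$ first in ties, and cut the sequence in half. Recurse on each half. Also recurse on the upper part of $X$ and the lower part of $Y$, with the last coordinate dropped. All other pairs violate $x\ge y$.

With at most $2^\lambda$ vectors in total, the number of terminal calls containing a given vector satisfies $\mu(g,\lambda)\le\mu(g,\lambda-1)+\mu(g-1,\lambda)$, with boundary values at most 1. Hence
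$$\mu(g,\lambda)\le\binom{g+\lambda}{g}\le 2000^{g}\left(1+\tfrac1{2000}\right)^{g+\lambda}.$$
Take $\lambda=\lceil\log 2M\rceil$. The recursion depth is at most $g+\lambda$, which gives the time bound. □

**Lemma 4.2.** *Let $C'$ be a set in which at most $r$ vertices have degree below $k$. Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ each consist of at most $M$ subsets of $V\setminus C'$ of size at most $r$. In time $O^*(2^{O(r)}M^{2.83})$ we can find pairwise disjoint $A_i\in\mathcal A_i$ such that $C'\cup A_1\cup A_2\cup A_3$ has minimum degree at least $k$, if they exist.*

*Proof.* Make each $A_i$ responsible for its own vertices. Make $A_1$ responsible also for the vertices of degree below $k$ in $C'$. For a fixed $A_1$, the conditions on the vertices for which it is responsible are
$$d_{A_2}(v)\ \ge\ k-d_{C'\cup A_1}(v)-d_{A_3}(v).$$
They form a dominance relation of dimension at most $2r$ between $\mathcal A_2$ and $\mathcal A_3$. Cover it by the products of Lemma 4.1. Do the same for every $A_2$ and every $A_3$.

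Build a tripartite graph with a node $(A,\pi)$ for each set $A$ and each product $\pi$ in its cover. Join $(A,\pi)$ and $(A',\pi')$ from different parts when $A\cap A'=\emptyset$, $A'$ occurs in $\pi$, and $A$ occurs in $\pi'$. A triple of sets is valid exactly when it underlies a triangle. The graph has at most $3M^2\mu^2$ edges, so (K1) gives the bound. □

As in [17], an *instance* $(C,R)$ consists of a rooted set $C$ and a set $R\subseteq V\setminus C$ of candidates. Let $F_{C,R}$ count the sets $X\in\mathcal F$ with $C\subseteq X\subseteq C\cup R$.

**Lemma 4.3 (Split).** *There is an absolute integer $c_0\ge1$ with the following property. Let $|C|<s$, and let $r$ be $s-|C|$ plus the number of vertices $v\in C$ with $d_C(v)<k$. A target $S$ with $C\subseteq S\subseteq C\cup R$ can be found, if one exists, deterministically in time $O^*(2^{c_0r}F_{C,R}^{0.95})$.*

*Proof.* Let $H$ be $G[C\cup R]$ with $C$ contracted to a vertex $o$, and put $b=s-|C|$. For a set $U$ of one or two vertices, let $\mathcal L(U,a)$ list the connected sets of $H$ that contain $U$ and have $a+1$ vertices.

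This list can be generated with polynomial delay. Grow a connected set $Y$ from one vertex of $U$ by including or excluding a neighbor. In the graph without the excluded vertices, $Y$ can be completed exactly when its component has at least $a+1$ vertices and every vertex of $U$ is within distance $a+1-|Y|$ of $Y$. Thus fruitless branches can be cut at once.

*Schemes.* A *scheme* is a sequence of at most 8000 pairs $(U_i,a_i)$ with $a_i\ge1$, $\sum a_i=b$ and nonempty lists, such that the $U_i$, viewed as edges and loops, form a connected graph containing $o$. There are polynomially many schemes.

Choosing one set from each list of a scheme gives a connected union that contains $o$ and has at most $b+1$ vertices. Each chosen set is a subset of that union. Therefore
$$\Pi:=\prod_i|\mathcal L(U_i,a_i)|\le 2^{8000(b+1)}F_{C,R}.\tag{1}$$

Let $\theta$ be the least power of two with $\theta\ge n$ such that no scheme has 500 lists longer than $\theta$. By (1) and minimality, $\theta\le n\,2^{O(b)}F_{C,R}^{1/500}$. We find $\theta$ by doubling, in time $O^*(\theta)$.

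*Every target fits a scheme whose lists have length at most $\theta$.* Take a spanning tree $T$ of the image of the target in $H$. The *terminals* of a subtree are its vertices that equal $o$ or meet an edge of $T$ outside it. A *cluster* is a subtree with at least one edge and at most two terminals. Its list is $\mathcal L(U,a)$, where $U$ is its terminal set and $a$ is its number of edges. Every partition of $E(T)$ into at most 8000 clusters gives a scheme.

A subtree with $x$ terminals can be cut into at most $2x$ clusters. This is trivial for $x\le2$. Otherwise, cut the minimal subtree spanning the terminals into paths, at the terminals and at its vertices of degree at least 3. Then attach each remaining hanging subtree to one path containing its attachment vertex.

Call a cluster *heavy* if its list is longer than $\theta$. A single edge is not heavy. Take a maximal family of edge-disjoint, inclusion-minimal heavy clusters. After the edges of any $y$ members are removed, the remaining nontrivial components have at most $2y+1$ terminals in total. They can therefore be cut into at most $4y+2$ clusters. Taking $y=500$ would contradict the choice of $\theta$, so the whole family has $y<500$ members.

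By maximality, none of the clusters outside the family is heavy. Cut each member at an inner vertex into two proper subtrees, each with at most three terminals, and then into at most 12 clusters. By minimality, these are not heavy either. We obtain at most $16y+2\le8000$ clusters, none heavy, which meet only in terminals.

*The search.* Consider each scheme whose lists have length at most $\theta$. Distribute its lists among three groups, always adding to the group with the smallest product of lengths. The three products end within a factor $\theta$ of each other, so each is at most $M=\theta\,\Pi^{1/3}$.

For each group, form all unions of one set per list, and delete $\bigcup U_i$ from them. Put $C'=C\cup(\bigcup U_i\setminus\{o\})$. For every triple of sizes with sum $s-|C'|$, apply Lemma 4.2 to the sets of those sizes. Any triple found gives a rooted set of size $s$, hence a target. Conversely, every target arises from the scheme constructed above.

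Finally, $M\le n\,2^{O(r)}F_{C,R}^{1/3+1/500}$ and $2.83\,(1/3+1/500)<0.95$. □

Applying Lemma 4.3 to $(\{q\},V\setminus\{q\})$, where $r=s$, proves Theorem 1.1(2). Put $\sigma=1/(50c_0)$. If $s\le\sigma L$, this call takes time $O^*(2^{0.97L})$. If $L$ is bounded by a constant, the baseline takes polynomial time. For the time bounds in the next two subsections, we may thus assume that
$$s>\sigma L\quad\text{and}\quad L\text{ exceeds a sufficiently large absolute constant.}\tag{2}$$

Both subsections take $L$ as an input. Given a wrong value, their procedures either abort or still answer correctly.

### 4.2 Domination Techniques

**Lemma 4.4.** *There are absolute constants $k_0\ge3$ and $\varepsilon_1>0$ such that, for $k\ge k_0$ and under (2), a target can be found or ruled out without error in expected time $O^*(2^{(1-\varepsilon_1)L})$.*

*Proof.* Every vertex is a branch vertex, so $s\le12L$ by Lemma 2.1. Put $y=\lfloor s/2\rfloor>\sigma L/3$. Let $D$ be a rooted set with $|D|\le s/2$, and let $u=|N[D]\setminus D|$. If $u\ge y$, then $(u/y)^y\le\binom uy\le2^L$. In either case,
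$$|N[D]|\le aL,\qquad\text{where } a=12\cdot2^{3/\sigma}.$$
Let $\delta$ be given by (K2) for $c=2a$. We may assume $\delta\le1$.

Put $\eta=3(2+\ln(k+1))/(k+1)$. By (K4), a target has a dominating subset that contains $q$ and has size at most $\eta s/3$. While this subset is disconnected, two of its components can be joined by adding at most two vertices of the target. So every target $S$ has a rooted subset $D$ with $|D|\le\eta s$ and $S\subseteq N[D]$.

Scan($D$) pops only vertices of $N[D]$, and $D$ is determined by which pops are accepted. Choose $k_0$ so large that, for $k\ge k_0$,
$$\eta\le\tfrac12\qquad\text{and}\qquad\sum_{i\le12\eta L}\binom{aL}{i}\le2^{\delta L/4}.$$
Then there are at most $2^{\delta L/4}$ rooted sets of size at most $\eta s$. We try each of them as $D$.

It remains to choose $Y\subseteq U=N[D]\setminus D$ of size $b=s-|D|$. Every choice gives a rooted set, so $\binom ub\le2^L$. Put $M=\lceil n2^{L/2}\rceil$, and let $U_i$ consist of the first $i$ vertices of $U$.

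For fixed $Y$, the quantity $\binom{i}{|Y\cap U_i|}$ rises from 1 to $\binom ub$ by factors of at most $n$. At the first $i$ where it reaches $\binom ub^{1/2}$, both it and $\binom{u-i}{|Y\setminus U_i|}$ are at most $M$. We therefore try all pairs $(i,b_1)$ for which the $b_1$-subsets $Y_1$ of $U_i$ and the $(b-b_1)$-subsets $Y_2$ of $U\setminus U_i$ each number at most $M$.

Define $f_v(X)=d_X(v)-k\cdot[v\in X]$, which is additive over disjoint unions. The set $D\cup Y_1\cup Y_2$ is a target exactly when
$$f_v(D\cup Y_1)\ge-f_v(Y_2)\qquad\text{for all }v\in N[D].$$
This is a dominance problem of dimension at most $aL\le2a\log M$. After padding the lists by repetition, (K2) solves it in expected time $O^*(2^{(1-\delta/2)L})$. Thus $\varepsilon_1=\delta/4$ works.

The procedure aborts if some $D$ has $|N[D]|>aL$ or $\binom ub>2^L$. Otherwise its answer is correct for any supplied value of $L$. □

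### 4.3 Sampling Techniques

Now let $2\le k<k_0$. Choose an absolute $\beta\in(0,1)$ so small that $w=\lfloor\beta L\rfloor$ always satisfies
$$\binom{90L+2w}{2w}^2\,8^w\le2^{L/2}.\tag{3}$$
Put $B=60c_0+20$ and $j=\lfloor2^{-B-7}w\rfloor$. Under (2), we have
$$j=\Theta(L),\qquad 96j/w\le2^{-B},\qquad Bj\le L/2,\qquad 3j<s.$$

#### 4.3.1 Thin Sets

**Lemma 4.5.** *Every leaf of a target is within distance 2 of a branch vertex.*

*Proof.* Let $x$ be a leaf of a target $S$ that is not a branch vertex. Both of its neighbors lie in $S$. One is its parent; call the other $y$. We are done if $y$ is a branch vertex. Otherwise the neighbors of $y$ are $x$ and its own parent, so $y$ is also a leaf.

By symmetry, suppose that $x$ is accepted first. Since $y$ is not a child of $x$, the parent $z$ of $y$ was accepted before $x$. If $z$ were not a branch vertex, then $y$ would be its only child and would be accepted directly after $z$. So $z$ is a branch vertex, and it is within distance 2 of both $x$ and $y$. □

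**Definition 4.1 (Thin Sets).** A vertex is *special* if it is within distance 3 of a branch vertex. A rooted set $P$ is *thin* if $|P|\le s-j$, it has at most $j$ leaves, and all its leaves except possibly the last vertex are special. A *thin pair* $(P,Z)$ consists of a thin set of size $s-3j$ and a set $Z\subseteq\Phi(P)$ with $|Z|\le2j$.

By (S3), thin sets are closed under prefixes. Hence thin sets and thin pairs can be listed in polynomial time each. By Lemma 4.5, a prefix of a target is thin whenever it meets the bounds on size and on the number of leaves.

**Lemma 4.6.** *A thin set $P$ contains at most $90L$ special vertices, and $\min\{|\Phi(P)|,\,s-|P|\}\le L$.*

*Proof.* The non-branch vertices of $P$ form paths in its spanning tree. Each path ends at a leaf or at the parent of a branch vertex, so there are at most $j+12L\le13L$ paths. Each contains at most six special vertices. The total is at most $12L+78L$.

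For the second claim, adding at most $s-|P|$ vertices of $\Phi(P)$ to $P$ always gives a member of $\mathcal F$. □

The next lemma is the key counting step.

**Lemma 4.7 (Thin Sets Are Rare).** *There are $O^*(2^{L-Bj})$ thin sets and thin pairs.*

*Proof.* In Scan($P$), call a vertex *late* if it is pushed below a sibling that belongs to $P$. When a vertex is popped, we already know whether it is late. The number of late vertices inside $P$ is one less than the number of leaves, so it is below $j$.

Let $W(P)$ consist of the late vertices outside $P$ and the children of the last vertex of $P$. Then $\Phi(P)\subseteq W(P)\subseteq N[P]\setminus P$.

*Sets with $|W(P)|>w$.* We claim that for every $i$,
$$\sum_{P\text{ thin},\ |P|\le s-i}\binom{|W(P)|}{i}\le s\,2^{i+j}\,2^L.\tag{4}$$
For each $i$-subset $Y$ of $W(P)$, the union $P\cup Y$ belongs to $\mathcal F$. Given this union and $|P|$, we can replay Scan($P$) with $i+j$ bits of advice. A popped vertex outside the union is rejected. A popped vertex of the union that is not late belongs to $P$, because the children of the last vertex are never popped. Each late vertex of the union needs one bit, and there are at most $i+j$ of them. This proves (4).

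Taking $i=j$ shows that the number of thin sets with $|W(P)|>w$ is at most
$$s\,4^j\,2^L\Big/\binom wj\le s\,2^L(4j/w)^j\le s\,2^{L-Bj}.$$
For $x>w\ge6j$, we have
$$\sum_{z\le2j}\binom xz\le(2j+1)\binom x{2j}\le(2j+1)\left(\frac{6j}{w}\right)^j\binom x{3j}.$$
So (4) with $i=3j$ bounds the number of corresponding thin pairs by $(2j+1)\,s\,2^L(96j/w)^j=O^*(2^{L-Bj})$.

*Sets with $|W(P)|\le w$.* There are now at most $2w$ late vertices. List the special vertices of $P$ in order of acceptance; there are at most $90L$. Record the following data:

- the size of $P$;
- the positions in this list that hold leaves;
- the number of late children at each position;
- one bit for each popped late vertex, telling whether it is accepted.

These data determine Scan($P$). A non-special vertex other than the last has a single child, which is accepted. A leaf has no accepted child. For a special non-leaf, the number of late children identifies its first accepted child, and the bits decide the later ones.

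The second and third items each have at most $\binom{90L+2w}{2w}$ values, and the fourth has at most $4^w$. Each $P$ allows at most $2^w$ choices of $Z$. By (3), there are at most $s\,2^{L/2}\le s\,2^{L-Bj}$ such sets, and at most that many pairs. □

Call a target *narrow* if its prefix of size $s-j$ has fewer than $j$ leaves, and *wide* otherwise.

#### 4.3.2 Narrow Targets

Let $S$ be narrow. By (S3), it has fewer than $2j$ leaves. Let $P$ be its prefix of size $s-3j$, and put $Z=S\cap\Phi(P)$. The vertices of $Z$ are roots of disjoint subtrees of the spanning tree of $S$, so $|Z|<2j$. Hence $(P,Z)$ is a thin pair. By (S2), $S\cap N[P]=P\cup Z$, so every vertex of $P$ has at least $k$ neighbors in $P\cup Z$.

For every thin pair with this last property, we apply Lemma 4.3 to the instance $(P\cup Z,\ V\setminus N[P])$. This finds a target whenever a narrow one exists.

**Time Complexity.** Each call has $r\le(3j-|Z|)+|Z|=3j$. A set counted by $F_{C,R}$ in the call for $(P,Z)$ has prefix $P$ and meets $\Phi(P)$ in $Z$. It therefore determines the pair, and so $\sum F_{C,R}\le2^L$ over all calls. By Hölder's inequality and Lemma 4.7, the total time is
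$$O^*\!\left(2^{3c_0j}\,\big(2^{L-Bj}\big)^{0.05}\,\big(2^L\big)^{0.95}\right)=O^*(2^{L-j}).$$

#### 4.3.3 Wide Targets

Define
$$\Lambda=\left\lceil\frac{182kL}{j-1}\right\rceil,\qquad p=\left\lfloor\frac{j-1}{4k+2}\right\rfloor,\qquad t=\left\lfloor\frac{p}{2^{\Lambda+1}}\right\rfloor .$$
Since $k<k_0$, we have $\Lambda=O(1)$ and $t=\Theta(L)$, with absolute constants. Moreover, $\binom pt\ge(p/t)^t\ge2^{(\Lambda+1)t}$.

The *deficiency* of a vertex $v\in T$ is $\max\{0,k-d_T(v)\}$. The procedure Repair($T$) takes a rooted set of size $s-t$ and gives up if the total deficiency exceeds $\Lambda t$. Otherwise it looks for $t$ vertices outside $T$, each with at least $k$ neighbors in $T$, that together supply all the missing neighbors. Adding such vertices to $T$ gives a target.

Repair is a dynamic program over the candidate vertices. Its state is the number chosen so far and the vector of remaining deficiencies. There are at most $2^{\Lambda t}$ such vectors, so it takes time $O^*(2^{\Lambda t})$.

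**Lemma 4.8.** *Every wide target $S$ has a thin prefix $P$ and a set $I$ of $p$ leaves of $P$, with $q\notin I$, such that the following holds. For every $t$-subset $X$ of $I$, the set $S\setminus X$ has prefix $P\setminus X$, and Repair($S\setminus X$) returns a target.*

*Proof.* By (S3), $S$ has a prefix $P$ of size at most $s-j$ with exactly $j$ leaves. This prefix is thin. Let $I_0$ be its $j-1$ leaves other than the last vertex. They are leaves of $S$, and $q\notin I_0$.

By Lemma 4.5 and (S2), a vertex of $S$ adjacent to $I_0$ is either a special vertex of $P$ or a vertex of $S\cap\Phi(P)$. By Lemma 4.6, there are at most $91L$ such vertices.

Let every vertex of $S$ send arcs to $k$ of its neighbors in $S$. At most $91kL$ arcs end in $I_0$, so at least half of $I_0$ has in-degree at most $\Lambda$. A digraph of out-degree at most $k$ is $(2k+1)$-colorable. Hence $p$ of these vertices have no arcs among them. Let them form $I$.

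For a $t$-subset $X$ of $I$, the set $S\setminus X$ has total deficiency at most $\Lambda t$. Every vertex of $X$ has at least $k$ neighbors in $S\setminus X$, so Repair succeeds. The claim about prefixes is (S4). □

Consider all sets $P\setminus X$, where $P$ is thin and $X$ consists of $t$ of its leaves other than $q$. Keep each of them independently with probability
$$\rho=\min\left\{1,\ 3n\Big/\tbinom pt\right\}.$$
Call the sample *valid* if, for every thin $P$ and every set $I$ of $p$ of its leaves other than $q$, some $P\setminus X$ with $X\subseteq I$ and $|X|=t$ is kept. There are at most $3^n$ pairs $(P,I)$, and each fails with probability at most $e^{-3n}$. So the sample is valid with probability at least $1/2$.

We resample until it is valid. We then list the members of $\mathcal F$ that have a kept prefix, and call Repair on those of size $s-t$. By Lemma 4.8, this finds a target whenever a wide one exists.

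**Time Complexity.** Sampling and checking cost $O^*(3^j)$ per thin set, hence $O^*(2^{L-j})$ in expectation overall. Conditioned on validity, each set is kept with probability at most $2\rho$. Every member of $\mathcal F$ has at most $s$ prefixes, so the expected number of listed sets is at most $2\rho s2^L$. The expected time for listing and repairing is
$$O^*\big(\rho\,2^{L+\Lambda t}\big)=O^*(2^{L-t}).$$

The procedure of Section 4.3 runs both searches. It aborts unless $j\ge2$, $t\ge1$ and $s>3j$, and it also aborts on meeting a thin set that violates Lemma 4.6. Its correctness used no other property of $L$.

### 4.4 The Overall Algorithm

Algorithm 2 combines the procedures without knowing $L$.

```
Algorithm 2: FindTarget(G, q, s, k), for s > k ≥ 2
1  G ← the component of q in the k-core of G;
2  if G has fewer than s vertices then return "none";
3  Run the following processes in round-robin fashion:
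4      the baseline of Section 3;
5      the procedure of Lemma 4.3 on ({q}, V \ {q});
6      for each L' = 1, ..., n, with L' in place of L:
           the procedure of Section 4.2 if k ≥ k0, else that of Section 4.3;
7  return the answer of the first process that finishes without aborting;
```

*Proof of Theorem 1.1.* Part (2) was proved after Lemma 4.3. For part (1), every process that finishes without aborting is correct, so Algorithm 2 never errs. It runs at most $n+2$ processes, so it suffices that one of them is fast.

If $L$ is bounded by a constant, the baseline takes polynomial time. If $s\le\sigma L$, Line 5 takes time $O^*(2^{0.97L})$. Otherwise (2) holds, and the process with $L'=L$ does not abort. Its expected time is $O^*(2^{(1-\varepsilon_1)L})$ for $k\ge k_0$, and $O^*(2^{L-j}+2^{L-t})$ for $k<k_0$.

Since $j$ and $t$ are at least an absolute constant times $L$, every case takes expected time $O^*(2^{(1-\varepsilon)L})$ for an absolute $\varepsilon>0$. Finally, $2^L\le2F$, and there are at most $n^2$ pairs $(s,k)$. □

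## 5 CONCLUSION

We showed that SCS can be solved exactly in expected time $F^{1-\varepsilon}n^{O(1)}$, where $F$ is the number of rooted sets of size at most $h$ in the input graph. The constant $\varepsilon$ does not depend on the graph, the size range, or the optimal minimum degree. We did not optimize it, and we do not claim a practical improvement over SC-BRB. It remains open whether the same bound can be achieved deterministically, or in polynomial space.
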